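# Real-Time Computing in an Actual Liquid:

Claude

*Autonomous unpublished manuscript*

# A Generically Stirred Periodic Navier–Stokes Fluid Is Universal for Piecewise Analytic Inputs with Linear Readouts

A basic question about liquid state machines is whether an actual liquid, whose equations of motion cannot be adapted to a task, has the universal power that the model promises. We answer it for the incompressible Navier–Stokes equations on the two- or three-dimensional torus, at every viscosity. The fluid is stirred by a steady body force, and the input modulates finitely many further force fields. All fields are chosen once, independently of the task. They may be drawn from an explicit random ensemble, or be generic smooth fields in the sense of Baire. We prove that every fading memory filter on a compact class of bounded piecewise analytic inputs, such as pulse-coded spike trains, is then approximated by an affine combination of the current velocities at finitely many points of an arbitrarily small region. The approximation is uniform in time after a transient, and the flow may be chaotic. Its speed must stay bounded, which is automatic in two dimensions. The main step is that, on the set of flow states with a uniformly bounded past, affine functionals are dense among all continuous functions. In particular, for a generic steady force, every invariant probability measure of the two-dimensional equations is determined by its mean flow. We obtain no bounds on the number of sensors or on their weights.

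## Introduction

Maass, Natschläger and Markram (2002) explained their model of real-time computing by a picture: the ripples on a disturbed liquid hold information about earlier disturbances, and a memoryless observer can extract it. They regarded actual liquids as limited by relaxation, locality and homogeneity, and turned to neural circuits. Their universality theorem, like that of Boyd and Chua (1985), allows both a bank of basis filters and a nonlinear readout to be selected once the task is known. It therefore says nothing about one given physical medium with a linear readout. Yet this is how fluids are used in experiments and simulations, beginning with the bucket of water of Fernando and Sojakka (2003); see also (Goto et al., 2021).

Later theory has removed the nonlinear readout for recurrent networks that are adapted to the task, in discrete time (Grigoryeva & Ortega, 2018) and in continuous time (Álvarez-López et al., 2026). Task-independent reservoirs have been built from signatures (Cuchiero et al., 2022). A single atom in front of a mirror is universal in its linear regime, with adjustable measurement settings and polynomial readouts (Ehlers et al., 2026). Sugiura et al. (2024) showed that, with polynomial readouts, the reservoir itself need not have fading memory. For nonlinear waves, Marcucci et al. (2020) studied the interpolation of static data through the rank of a transmission matrix. A different line of work makes fluids simulate Turing machines, by designing the flow, the metric or the force for that purpose (Cardona et al., 2021; Dyhr et al., 2025; OpenAI, 2026). We know of no earlier theorem that gives a fixed, undesigned fluid universal power on input streams.

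In this article we prove such a theorem for generically or randomly stirred periodic flows of bounded speed, driven by piecewise analytic inputs. The model of Maass et al. rests on a separation property of the liquid and an approximation property of the readouts. We show that the fluid supplies both. Its state determines the input history. Its own quadratic nonlinearity also makes affine readouts as expressive as arbitrary continuous ones, so that no nonlinear device has to be added.

## A Viscous Fluid as a Liquid State Machine

The liquid state is the velocity field $v$ of an incompressible fluid on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, where $d\in\{2,3\}$. It has mean zero and obeys

$$\partial_t v-\nu\Delta v+(v\cdot\nabla)v+\nabla \Pi=f_0+\sum_{j=1}^n u_j(t)f_j,\qquad \operatorname{div}v=0. \tag{1}$$

Here $\nu>0$ is the viscosity, $\Pi$ is the pressure, $u(t)\in\mathbb R^n$ is the input, and $f_0,\dots,f_n$ are fixed smooth force fields. One input channel is enough. A *readout* is a map

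$$\ell(v)=\lambda_0+\lambda_1\cdot v(x_1)+\dots+\lambda_m\cdot v(x_m), \tag{2}$$

with sensor positions $x_1,\dots,x_m$, a bias $\lambda_0\in\mathbb R$ and weights $\lambda_1,\dots,\lambda_m\in\mathbb R^d$. It uses no clock and no past values.

Some condition on the force is necessary. If each $f_j$ points along the first coordinate axis and depends only on the second coordinate, then (1) has solutions that are affine in $u$, and on these only affine filters can be read out. Our condition, called *richness*, concerns only the high Fourier modes of the force. It holds almost surely for independent random coefficients with a prescribed spectrum, which decays slightly more slowly than exponentially. Rich forces can be arbitrarily weak or strong, and they approximate any smooth force.

## Universal Computational Power of a Single Liquid

Fix rich force fields, a bound $R$ on the speed, and an open region for the sensors. Theorem 1 in Appendix A states that, for every fading memory filter $F$ on a compact class of bounded piecewise analytic inputs and every $\varepsilon>0$, there are a readout $\ell$ and a time $T$ with

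$$|\ell(v(t))-(Fu)(t)|<\varepsilon$$

whenever the speed has been at most $R$ during $[t-T,t]$. This holds for all inputs in the class and all initial states, and it tolerates a sufficiently small disturbing force. Since the liquid does not depend on $F$, any finite collection of tasks can be read from it in parallel.

In two dimensions every solution eventually obeys a speed bound that depends only on $\nu$, the force fields and the input amplitude (Temam, 1997). The result is then unconditional at every Reynolds number. In three dimensions a speed bound holds for small forces and small initial states (Constantin & Foias, 1988). For larger ones it is a hypothesis.

Admissible inputs include spike trains with a minimal interspike distance, in which each spike is a short rectangular pulse. They also include band-limited signals, and signals that are sampled and held. General Lipschitz inputs are covered after sampling at a sufficiently high rate.

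In a chaotic flow, one input history is compatible with many states. Theorem 3 shows that the sets of states belonging to different admissible histories are nevertheless disjoint, and Theorem 2 provides a readout that is nearly constant on each of them. This gives a rigorous form to the readout-assigned equivalence of states that Maass et al. observed in simulations.

## How the Liquid Multiplies

The following heuristic motivates the proof. A steady force with a large wave vector $k=K\theta$, $|\theta|=1$, creates a fine ripple. The ripple is damped at the rate $\nu K^2$ and swept along by the velocity component $p=\theta\cdot v$. If pressure and velocity gradients are ignored, its local amplitude is proportional to

$$\frac1{\nu K^2+iKp}=\frac1{\nu K^2}\Big(1-\frac{ip}{\nu K}-\frac{p^2}{\nu^2K^2}+\dots\Big).$$

Thus $p^2$ is written into the Fourier modes near $k$, where a linear readout can find it.

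This yields only products at a single point. However, every quantity that can be read linearly is itself modulated by the ripples, so the argument can be repeated. We show that commutators of the resulting operations produce derivatives of all orders along a line, and hence products of velocities at two different points. Once all such products can be read, the limits of readouts form an algebra, and the Stone–Weierstrass theorem applies.

## Mean Flows Determine Ensembles

The dual form of Theorem 2 concerns fluid mechanics alone. Take $d=2$, no input, and a rich or generic steady force. If two probability measures on the global attractor have the same mean velocity on some open set, then they are equal. So the mean flow determines the Reynolds stresses and all higher moments, and different invariant measures have different mean flows. This is a uniqueness statement for the closure problem of turbulence, loosely analogous to the theorem of Hohenberg and Kohn (1964) on electron densities. It provides no usable closure formula.

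## Discussion

Relaxation, locality and homogeneity do not restrict which fading memory filters a generically stirred periodic fluid can approximate on the input classes considered here. Neither a particular Reynolds number nor an edge of chaos is needed.

The result concerns expressive power and not efficiency. The proof exploits extremely faint ripples, so we expect the weights to be very large and the tolerated disturbance to be very small. The force acts throughout the periodic box; walls, free surfaces and localized paddles are not treated. We also leave open whether the fluid separates all Lipschitz inputs without sampling. For such inputs we prove that separation is the only possible obstacle.

Several tools are adapted from earlier work. These are short-wave expansions of flows (Lifschitz & Hameiri, 1991), paralinearization (Bony, 1981), weighted Fourier estimates (Foias & Temam, 1989) and backward uniqueness (Bardos & Tartar, 1973). Nonlinear wave interactions serve as a source of information in inverse problems (Kurylev et al., 2018), and Lie brackets are a standard tool in the control of fluids (Agrachev & Sarychev, 2005). The step from an invertible state map to universality follows an idea of Sugiura et al. (2024).

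## References

Agrachev, A.A., & Sarychev, A.V. (2005). Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 7, 108–152.

Álvarez-López, A., Ortega, J.-P., & Rossmannek, F. (2026). Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242.

Bardos, C., & Tartar, L. (1973). Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.*, 50, 10–25.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14, 209–246.

Boyd, S., & Chua, L.O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits and Systems*, 32, 1150–1161.

Cardona, R., Miranda, E., Peralta-Salas, D., & Presas, F. (2021). Constructing Turing complete Euler flows in dimension 3. *Proc. Natl. Acad. Sci.*, 118, e2026818118.

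Constantin, P., & Foias, C. (1988). *Navier–Stokes Equations*. University of Chicago Press.

Cuchiero, C., Gonon, L., Grigoryeva, L., Ortega, J.-P., & Teichmann, J. (2022). Discrete-time signatures and randomness in reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.*, 33, 6321–6330.

Dyhr, S., González-Prieto, Á., Miranda, E., & Peralta-Salas, D. (2025). Turing complete Navier–Stokes steady states via cosymplectic geometry. arXiv:2507.07696.

Ehlers, P.J., Nguyen, P.H., Sinha, K., Daigle, N., Sawyer, T.W., Nurdin, H.I., & Soh, D. (2026). A single atom in front of a mirror is a universal reservoir computer. arXiv:2608.10382.

Fernando, C., & Sojakka, S. (2003). Pattern recognition in a bucket. *Advances in Artificial Life*, LNCS 2801, 588–597.

Foias, C., & Temam, R. (1989). Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.*, 87, 359–369.

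Goto, K., Nakajima, K., & Notsu, H. (2021). Twin vortex computer in fluid flow. *New J. Phys.*, 23, 063051.

Grigoryeva, L., & Ortega, J.-P. (2018). Echo state networks are universal. *Neural Networks*, 108, 495–508.

Hohenberg, P., & Kohn, W. (1964). Inhomogeneous electron gas. *Phys. Rev.*, 136, B864–B871.

Kurylev, Y., Lassas, M., & Uhlmann, G. (2018). Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.*, 212, 781–857.

Lifschitz, A., & Hameiri, E. (1991). Local stability conditions in fluid dynamics. *Phys. Fluids A*, 3, 2644–2651.

Maass, W., Natschläger, T., & Markram, H. (2002). Real-time computing without stable states: a new framework for neural computation based on perturbations. *Neural Computation*, 14, 2531–2560.

Marcucci, G., Pierangeli, D., & Conti, C. (2020). Theory of neuromorphic computing by waves. *Phys. Rev. Lett.*, 125, 093901.

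OpenAI (2026). Universal computation with eventually stationary Navier–Stokes forcing. Preprint, github.com/openai/math.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Sugiura, S., Ariizumi, R., Asai, T., & Azuma, S. (2024). Nonessentiality of reservoir's fading memory for universality of reservoir computing. *IEEE Trans. Neural Netw. Learn. Syst.*, 35.

Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer.

## Appendix A: Mathematical Theory

Fix $d\in\{2,3\}$, $\nu>0$ and $n\ge0$. Let $\mathcal H$ be the Fréchet space of real, smooth, divergence-free, mean-zero vector fields on $\mathbb T^d$, and let $f_0,\dots,f_n\in\mathcal H$. A *flow* is a continuous map from a time interval into $\mathcal H$ that satisfies (1) in time-integrated form. Its *speed* is $\sup_{x,t}|v(x,t)|$.

An *input class* is a uniformly bounded set $U$ of measurable histories $u:(-\infty,0]\to\mathbb R^n$ that is compact in $L^1_{\rm loc}$. We identify a causal time invariant filter with the functional $F(u)=(Fu)(0)$. It has *fading memory* if $F\in C(U)$. On bounded Lipschitz inputs this agrees with the definition of Maass et al. (2002). On pulse-coded spike trains it means that the output depends continuously on spike times and is insensitive to remote spikes.

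We call $U$ *tame* if, for all $u,u'\in U$ and $t\le0$, either $u=u'$ almost everywhere on a left neighbourhood of $t$, or

$$u(t-s)-u'(t-s)=s^\kappa\,(c+o(1))\qquad(s\downarrow0)$$

for some integer $\kappa\ge0$ and some $c\ne0$. A function is *piecewise analytic* if every $t$ has a left neighbourhood on which it agrees with a function analytic at $t$. Every input class of such functions is tame.

Put

$$\langle\xi\rangle=1+|\xi|,\qquad \rho(r)=\frac r{\log(3+r)},\qquad \gamma(\xi)=\langle\xi\rangle^{-4}\exp(-\rho(|\xi|)),$$

and write the Fourier coefficients of the force fields, for $\xi\in\mathbb Z^d\setminus\{0\}$, as

$$\hat f_0(\xi)=|\xi|^2\gamma(\xi)\,z_0(\xi),\qquad \hat f_j(\xi)=|\xi|^{-1/2}\gamma(\xi)\,z_j(\xi)\quad(1\le j\le n).$$

The force fields are *rich* if all $z_j$ are bounded and the following two conditions hold.

- **(R0)** For every $k_0\in\mathbb Z^d\setminus\{0\}$ there is a basis of the real space $k_0^\perp$ with this property. For each basis vector $e$ and each $l\in\mathbb Z^d$, there is a sequence of integers $N\to\infty$ along which $z_0(Nk_0+l)\to e$ and $z_0(Nk_0+l')\to0$ for every $l'\ne l$.
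- **(R1)** For every $c\in\mathbb R^n\setminus\{0\}$, the sum $\sum_{j\geq1} c_jz_j(\xi)$ does not tend to $0$ as $|\xi|\to\infty$.

Given $B,R>0$, let $\mathcal S$ be the set of pairs $(u,v)$ in which $u$ is measurable with $|u|\le B$, and $v$ is a flow on $(-\infty,0]$ driven by $u$ with speed at most $R$. Put

$$\mathcal A=\{v(0):(u,v)\in\mathcal S\}.$$

This set is compact, by Lemma 1 in Appendix B. For $d=2$, $n=0$ and large $R$, it is the global attractor. Throughout, $D\subset\mathbb T^d$ is an arbitrary nonempty open set.

**Theorem 1 (universality).** *Let the force fields be rich, let $U$ be a tame input class, and let $F\in C(U)$ and $R,\varepsilon>0$. Then there are a readout $\ell$ with sensors in $D$, a time $T$, and a neighbourhood $V$ of $0$ in $\mathcal H$ such that*

$$|\ell(v(0))-F(u)|<\varepsilon$$

*for every $u\in U$ and every flow $v$ on $[-T,0]$ driven by $u$ with speed at most $R$. This remains true if a time-dependent force with values in $V$ is added to (1).*

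Since (1) is invariant under time shifts, the same readout works at every time. The theorem follows from the next two, which are proved in Appendix B.

**Theorem 2 (approximation).** *If the force fields are rich, then for all $B,R$ the readouts with sensors in $D$ are dense in $C(\mathcal A)$. Equivalently, a Borel probability measure on $\mathcal A$ is determined by its mean velocity on $D$.*

**Theorem 3 (separation).** *Let the force fields be rich, and let $(u,v),(u',v')\in\mathcal S$, where $u,u'$ belong to a tame input class. If $v(0)=v'(0)$, then $u=u'$ almost everywhere.*

*Proof of Theorem 1.* Let $B$ bound $U$. By Lemma 1, the set

$$\mathcal K=\{(u,v(0)):u\in U,\ (u,v)\in\mathcal S\}$$

is compact. By Theorem 3, $F(u)$ is constant on the fibres of the projection $\mathcal K\to\mathcal A$. It is therefore a continuous function of $v(0)$ on the compact image. Extend this function to $\mathcal A$ by Tietze's theorem. Theorem 2 gives a readout whose error on $\mathcal K$ is less than $\varepsilon$.

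If no $T$ and $V$ worked for this readout, there would be counterexamples with $T\to\infty$ and additional forces tending to $0$. By Lemma 1 and compactness of $U$, they would accumulate at a point of $\mathcal K$ with error at least $\varepsilon$. ∎

The same proof gives a characterization for an *arbitrary* input class and rich force fields. The conclusion of Theorem 1 holds for all $\varepsilon$ if and only if $F(u)=F(u')$ whenever $(u,v),(u',v')\in\mathcal S$, $u,u'\in U$ and $v(0)=v'(0)$. Necessity is immediate.

**Corollary.** *Let the force fields be rich, let $U$ consist of all histories with bound $B$ and Lipschitz constant $B'$, and let $F\in C(U)$ and $R,\varepsilon>0$. For every sufficiently small $h>0$, the conclusion of Theorem 1 holds when the fluid is driven by $u$ sampled with period $h$, at any phase, and held between samples.*

*Proof.* Extend $F$ continuously to the space of all histories bounded by $B$, with the metric $\int_{-\infty}^0\exp(t)|u-u'|\,dt$. The held signal has distance at most $B'h$ from $u$. Since $U$ is compact, for small $h$ the extension differs on these two signals by less than $\varepsilon/2$, uniformly in $u$. The held signals of period $h$ and bound $B$ form a tame input class. Apply Theorem 1 to it with $\varepsilon/2$. ∎

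**Theorem 4 (the force need not be designed).**

*(a) Let $\sigma>0$. Draw the $z_j(\xi)$ uniformly from the balls $\{z\in\mathbb C^d:\xi\cdot z=0,\ |z|\le\sigma\}$, independently except for the constraint $z_j(-\xi)=\overline{z_j(\xi)}$. Then the force fields are almost surely rich. They remain rich after adding arbitrary real-analytic fields from $\mathcal H$.*

*(b) Fix $\nu$ and countably many tame input classes. The conclusions of Theorem 1 for these classes, and of Theorem 2, hold for all force fields in a dense $G_\delta$ subset of $\mathcal H^{n+1}$.*

*Proof.* (a) Fix $k_0$, $l$, an integer $r>|l|$, and a vector $e\perp k_0$ with $|e|=\sigma/2$. Consider the event that $z_0(Nk_0+l')$ lies within $1/r$ of its desired limit for all $|l'|\le r$. Its probability is bounded below for large $N$, because the projection of $e$ onto $(Nk_0+l)^\perp$ tends to $e$. These events are independent for large, widely spaced $N$, so infinitely many occur almost surely. A diagonal choice over $r$ and a countable intersection give (R0).

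In the same way, for each $j\ge1$ there is a sequence of frequencies along which $|z_j|\ge\sigma/2$ and all other $z_{j'}$ tend to $0$. This gives (R1). An analytic field changes the $z_j(\xi)$ by terms that tend to $0$, and so preserves richness.

(b) By (a), with small $\sigma$ and trigonometric polynomials added, rich tuples are dense in $\mathcal H^{n+1}$. Fix $U$, $F$, $R$, $D$ and $\varepsilon$. The tuples that admit a readout with error less than $\varepsilon$ on $\mathcal K$ form an open set, by Lemma 1, since a small change of the fields is a small additional force. This set contains all rich tuples.

The same holds for the tuples that admit a readout within $\varepsilon$, on $\mathcal A$, of a given real polynomial in the Fourier coefficients of $v$. Such polynomials are dense in $C(\mathcal A)$ by the Stone–Weierstrass theorem.

Now intersect these open dense sets over integers $B,R,1/\varepsilon$, a countable base of sets $D$, countable dense subsets of the spaces $C(U)$, and polynomials with rational coefficients. The final step in the proof of Theorem 1 does not use richness, so it supplies $T$ and $V$. ∎

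## Appendix B: Details of the Proofs

Let $P(\xi)=I-\xi\xi^{\mathsf T}/|\xi|^2$ be the symbol of the Leray projection $P$. Constants may depend on $\nu$, $B$, $R$ and the force fields.

### Compactness and regularity

**Lemma 1.** *Let the force fields be arbitrary. The flows in $\mathcal S$ are uniformly bounded in every Sobolev space. Moreover, let $v_N$ be flows on $[-T_N,0]$ with speed at most $R$, where $T_N\to\infty$. Suppose they are driven by inputs $|u_N|\le B$ and by additional forces that tend to $0$ in $\mathcal H$, uniformly in time. Then a subsequence converges to a pair $(u,v)\in\mathcal S$: the inputs converge weak-$*$, and the flows converge in $\mathcal H$ locally uniformly in time.*

*Proof.* Let $m\ge1$ and $y=\|v\|^2_{\dot H^m}$. The inequality $\|v\otimes v\|_{H^m}\le C\|v\|_\infty\|v\|_{H^m}$ gives

$$y'+\nu\|v\|_{\dot H^{m+1}}^2\le C(1+y)$$

when the total force is bounded in $H^m$. Interpolation with the $L^2$ bound yields $y'\le C-c\,y^{1+1/m}$. Hence $y$ is bounded after one unit of time, whatever its initial value. The equation then bounds $\partial_tv$ as well. Apply the Arzelà–Ascoli theorem and pass to the limit in the integrated equation. ∎

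Put $\gamma_m(\xi)=\langle\xi\rangle^m\gamma(\xi)$ and $\omega(\xi)=\exp(\rho(2|\xi|)/2)$. The function $\rho$ increases and $\rho(r)/r$ decreases, so $\rho$ is subadditive. Therefore $\omega(\xi+\zeta)\le\omega(\xi)\omega(\zeta)$. Since

$$\rho(r)-\rho(2r)/2\sim r\log2/\log^2r,$$

the product $\gamma\omega$ decays faster than every power. Since $\rho'(r)\to0$, we have $\gamma(k+l)/\gamma(k)\to1$ as $|k|\to\infty$, for fixed $l$.

If $|\zeta|\le|\zeta'|$, then $\rho(|\zeta|+|\zeta'|)\le\rho(2|\zeta|)/2+\rho(|\zeta'|)$ and $\langle\zeta+\zeta'\rangle\le2\langle\zeta'\rangle$. Thus

$$\gamma(\zeta')\le16\,\omega(\zeta)\,\gamma(\zeta+\zeta')\qquad(|\zeta|\le|\zeta'|). \tag{3}$$

Using also $\langle\zeta'\rangle\le\langle\zeta\rangle\langle\zeta+\zeta'\rangle$, we obtain for $m\ge0$

$$\gamma_m(\zeta)\gamma_m(\zeta')\le16\,\gamma_{2m}(\zeta)\,\omega(\zeta)\,\gamma_m(\zeta+\zeta')\qquad(|\zeta|\le|\zeta'|). \tag{4}$$

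In particular, $\gamma_m*\gamma_m\le C_m\gamma_m$.

Let $\mathcal B$ be the class of functions or fields with $|\hat g|\le C\gamma_m$ for some $C,m$. A family is *bounded in* $\mathcal B$ if $C$ and $m$ can be chosen uniformly. Products, derivatives and $P$ preserve bounded families.

**Lemma 2.** *If $g\in\mathcal B$ and all derivatives of $s\mapsto g(x+se)$ vanish at $s=0$, then this function vanishes identically. In particular, $g=0$ if $g$ vanishes on $D$.*

*Proof.* We may take $|e|=1$. The $r$-th derivative is bounded by $C\sup_{y\ge0}(1+y)^{r+m}\exp(-\rho(y))$. For $y\le r^2$, use $\rho(y)\ge y/\log(3+r^2)$. For $y\ge r^2$, use $\rho(y)\ge cy^{3/4}\ge c\,r\,y^{1/4}$. This gives the bound $(Cr\log(3+r))^r$ for $r\ge1$.

By the Denjoy–Carleman theorem (Rudin, 1987, Chapter 19), a smooth function on $\mathbb R$ with these derivative bounds is determined by its derivatives at one point, because $\sum 1/(r\log(3+r))=\infty$. For the last claim, consider the lines through a point of $D$. ∎

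From now on the force fields are rich.

**Lemma 3.** *Uniformly over $\mathcal S$ and $t\le0$, we have $|\hat v(\xi,t)|\le C\gamma(\xi)$, and $\partial_tv$ is bounded in $\mathcal B$.*

*Proof.* Let $c(\xi)$ be the supremum of $|\hat v(\xi,t)|$ over $\mathcal S$ and $t\le0$. It is summable by Lemma 1, and $c(0)=0$. Duhamel's formula from time $-\infty$, together with $(v\cdot\nabla)v=\operatorname{div}(v\otimes v)$, gives

$$c(\xi)\le C\gamma(\xi)+C|\xi|^{-1}(c*c)(\xi). \tag{5}$$

For $L\ge1$ and $y\ge0$, put $w_y(\xi)=\exp\min\{|\xi|/L,\ \rho(|\xi|),\ y\}$. The exponent is nondecreasing in $|\xi|$, and its ratio to $|\xi|$ is nonincreasing. Hence $w_y$ is submultiplicative.

The sum $S(y)=\sum_\xi w_y(\xi)c(\xi)$ is finite and continuous in $y$. For $|\xi|\le L$ use $w_y\le3$, and for $|\xi|>L$ use (5). Since $\sum\langle\xi\rangle^{-4}<\infty$, we get

$$S(y)\le C_1+(C/L)\,S(y)^2,$$

where $C_1>S(0)$ and $C$ are independent of $L$ and $y$. Choose $L>4CC_1$. Then $S(y)=2C_1$ is impossible, so $S(y)<2C_1$ for all $y$.

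Let $y\to\infty$. Since $\rho(r)\le r/L$ for large $r$, we obtain $c\le C\gamma_4$. By (5) and $\gamma_m*\gamma_m\le C_m\gamma_m$, a bound $c\le C\gamma_m$ with $m\ge1$ improves to $c\le C\gamma_{m-1}$. Hence $c\le C\gamma$. The claim about $\partial_tv$ follows from (1). ∎

### Envelopes of fine ripples

Let $k=K\theta\in\mathbb Z^d$, with $|\theta|=1$ and $K$ large. The *envelope* of $g$ at $k$ is

$$g^\sharp=\frac1{\gamma(k)}\sum_{|l|\le K/4}\hat g(k+l)\exp(il\cdot x).$$

For a family $a$ of formal Fourier series, write $a=O(K^r)$ if

$$|\hat a(l)|\le C\,K^r\langle l\rangle^m\omega(l)\qquad\text{for all } l\in\mathbb Z^d.$$

Here $C$ and $m$ must be independent of $k$, of time, and of the flow. Write $O(K^{-\infty})$ if this holds for every $r$, with $C,m$ depending on $r$. We use three facts.

- Differential operators with coefficients bounded in $\mathcal B$ preserve $O(K^r)$. Indeed, $\omega$ is submultiplicative and $\gamma\omega$ decays rapidly, so all convolutions converge absolutely and obey the usual algebraic rules.
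- Deleting the modes $|l|>K/4$ from an $O(K^r)$ family changes it by $O(K^{-\infty})$. Indeed, $1\le(4|l|/K)^s$ on these modes for every $s>0$.
- By (3), $\gamma(k+l)\le16\,\omega(l)\gamma(k)$ for $|l|\le K/4$. Hence $|\hat g|\le C\gamma_m$ implies $g^\sharp=O(K^m)$. In particular, $v^\sharp=O(1)$, and $f_j^\sharp=O(K^{-1/2})$ for $j\ge1$.

**Lemma 4.** *We have $(\nabla g)^\sharp=(ik+\nabla)g^\sharp$. For $g,g'$ bounded in $\mathcal B$,*

$$(gg')^\sharp=g\,g'^\sharp+g'g^\sharp+O(K^{-\infty}).$$

*Proof.* The first identity is clear. For the second it suffices to consider $|l|\le K/4$. Write

$$\widehat{gg'}(k+l)=\sum_{\zeta+\zeta'=k+l}\hat g(\zeta)\hat g'(\zeta').$$

After division by $\gamma(k)$, the terms with $|\zeta'-k|\le K/4$ give the $l$-th coefficient of $g\,g'^\sharp$. The terms with $|\zeta-k|\le K/4$ give that of $g'g^\sharp$. No term is of both kinds, since that would force $|l-k|\le K/2$.

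In a remaining term, assume by symmetry that $|\zeta|\le|\zeta'|$. Then $K/4<|\zeta'-k|=|l-\zeta|\le\langle l\rangle\langle\zeta\rangle$. By (4), for every $s>0$ the term is at most

$$C\,\gamma_{2m}(\zeta)\,\omega(\zeta)\;K^m\omega(l)\gamma(k)\;\big(4\langle l\rangle\langle\zeta\rangle/K\big)^s .$$

Sum over $\zeta$ and divide by $\gamma(k)$. ∎

For time-dependent series define the Duhamel operator $\mathcal D$ by

$$\widehat{\mathcal DY}(l,t)=\mathbf 1_{|l|\le K/4}\int_0^\infty\exp(-\nu|k+l|^2s)\,P(k+l)\,\hat Y(l,t-s)\,ds .$$

It maps $O(K^r)$ to $O(K^{r-2})$. Put

$$P_0=P(\theta),\qquad p=\theta\cdot v,\qquad q=P_0v,\qquad b=\mathcal Df_0^\sharp,\qquad \beta=P_0b.$$

The series $b$ and $\beta$ are $O(1)$ and depend neither on the flow nor on time. Explicitly,

$$\hat b(l)=\frac{\gamma(k+l)}{\nu\,\gamma(k)}\,z_0(k+l)\qquad(|l|\le K/4). \tag{6}$$

**Lemma 5.** *Uniformly over $\mathcal S$,*

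$$v^\sharp=\beta+K^{-1}A_1\beta+K^{-2}A_2\beta+O(K^{-5/2}).$$

*Here $A_1,A_2$ are differential operators that depend on $\theta$ but not on $K$. Their coefficients are polynomials in the current velocity $v$ and its spatial derivatives. For a constant unit vector $e\perp\theta$,*

$$\nu A_1e=-i\,p\,e,\qquad \nu A_2e=\partial_ev-Z,\qquad\text{where}\quad Z=2\,\partial_eq+2(\operatorname{div}q)\,e+\nu^{-1}p^2e. \tag{7}$$

*Proof.* Let $a=v^\sharp$. Duhamel's formula and Lemma 4 give

$$a=b-\mathcal D\big(iKp\,a+(v\cdot\nabla)a+(a\cdot\nabla)v\big)+O(K^{-5/2}). \tag{8}$$

The error term contains the contribution of the input.

Since $(k+l)\cdot\hat b(l)=0$, we have $\theta\cdot\hat b(l)=-l\cdot\hat\beta(l)/(K+\theta\cdot l)$ for $|l|\le K/4$. Hence

$$b=\beta+K^{-1}E_1\beta+K^{-2}E_2\beta+O(K^{-3}),$$

where $E_1,E_2$ are constant-coefficient differential operators that annihilate constants.

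Suppose that $Y$ and $\partial_tY$ are $O(K^r)$. Replacing $Y(t-s)$ by $Y(t)$ in $\mathcal DY$ then costs $O(K^{r-4})$. Taylor expansion of $P(y)/|y|^2$ at $y=\theta$ gives

$$\mathcal DY=\nu^{-1}K^{-2}\big(P_0Y+K^{-1}\mathcal MY\big)+O(K^{r-4}), \tag{9}$$

where $\mathcal M$ is a first-order operator with constant coefficients. On a vector $e\perp\theta$ its symbol has the value $-(l\cdot e)\theta-2(l\cdot\theta)e$. Thus, for scalar $\phi$,

$$\mathcal M(i\phi e)=-(\partial_e\phi)\,\theta-2(\partial_\theta\phi)\,e. \tag{10}$$

By Lemma 3, formula (9) applies to all explicit terms below.

From $a=O(1)$ and (8) we first obtain $a=\beta+O(K^{-1})$. Inserting this into (8) gives

$$a=\beta+K^{-1}A_1\beta+O(K^{-2}),\qquad A_1\beta=E_1\beta-i\nu^{-1}p\beta.$$

A second insertion gives the asserted expansion, with

$$A_2\beta=E_2\beta-\nu^{-1}\Big[\mathcal M(ip\beta)+P_0\big(ip\,A_1\beta+(v\cdot\nabla)\beta+(\beta\cdot\nabla)v\big)\Big].$$

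Evaluating this operator on the constant $e$ and using (10), we find

$$\nu A_2e=(\partial_ep)\,\theta+2(\partial_\theta p)\,e-\nu^{-1}p^2e-\partial_eq.$$

Finally, $\partial_\theta p=-\operatorname{div}q$ by incompressibility, and $\partial_ev=(\partial_ep)\theta+\partial_eq$. This proves (7). ∎

Incompressibility has removed the only derivative in the direction $\theta$ from (7). This is what allows the following argument to be iterated.

### Proof of Theorem 2

Let $\mu$ be a finite signed Borel measure on $\mathcal A$ that annihilates all readouts with sensors in $D$. Write $\mu[\cdot]$ for integration against $\mu$. The field $\mu[v]$ belongs to $\mathcal B$ by Lemma 3 and vanishes on $D$. By Lemma 2 it vanishes everywhere. We shall show that

$$\mu[v(x)\otimes v(y)]=0\qquad\text{for all }x,y\in\mathbb T^d. \tag{11}$$

Fix a rational direction $\theta=k_0/|k_0|$. Let $\mathcal P$ be the algebra of complex polynomials in the components of $v$ and their derivatives, of all orders, in directions orthogonal to $\theta$. Put

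$$\mathcal N=\{G\in\mathcal P:\ \mu[G(v)(x)]=0\text{ for all }x\}.$$

For $G\in\mathcal P$, let $G'(v)[\cdot]$ be its linearization. Each $Q\in\mathcal P^d$ defines a derivation $X_QG=G'(v)[Q]$ of $\mathcal P$, which commutes with derivatives orthogonal to $\theta$. Call $Q$ *admissible* if $X_Q\mathcal N\subset\mathcal N$.

The admissible $Q$ form a vector space. It is closed under the bracket $(Q,Q')\mapsto X_QQ'-X_{Q'}Q$, because this bracket corresponds to the commutator of the derivations. For a unit vector $e\perp\theta$, the field $\partial_ev$ is admissible, since its derivation is $\partial_e$.

*Step 1: the fields $pe$ and $Z$ are admissible.* Both lie in $\mathcal P^d$, because $\operatorname{div}q$ involves only derivatives orthogonal to $\theta$.

Let $G\in\mathcal N$ and $k=Nk_0$. All derivatives in $G$ are orthogonal to $k$, so Lemma 4 produces no factors of $K$ and gives

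$$G(v)^\sharp=G'(v)[v^\sharp]+O(K^{-\infty}).$$

Insert Lemma 5 at time $0$. Its explicit terms depend only on the state in $\mathcal A$, and its error is uniform. Integrating against $\mu$ therefore gives

$$0=\Lambda_0\beta+K^{-1}\Lambda_1\beta+K^{-2}\Lambda_2\beta+O(K^{-5/2}), \tag{12}$$

where $\Lambda_r\beta=\mu\big[G'(v)[A_r\beta]\big]$ and $A_0=I$. Each $\Lambda_r$ is a differential operator on series with values in the complexification of $\theta^\perp$. Its coefficients belong to $\mathcal B$ and do not depend on $N$.

Take a sequence from (R0), for a basis vector $e$ and a frequency $l$. By (6), along this sequence $\beta=O(1)$ converges coefficientwise to $\nu^{-1}e\exp(il\cdot x)$. Dominated convergence in (12) gives $\Lambda_0(e\exp(il\cdot x))=0$. This holds for all $l$ and all basis vectors, so $\Lambda_0=0$.

Now multiply (12) by $K$ and repeat the argument to get $\Lambda_1=0$. Then multiply (12) by $K^2$ to get $\Lambda_2=0$. Evaluating these two operators on a constant unit vector $e\perp\theta$ shows that $A_1e$ and $A_2e$ are admissible. By (7), so are $pe$ and $Z$.

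*Step 2: products at one point.* All components of $v$ and their derivatives have zero $\mu$-integral. Hence $e\cdot v\in\mathcal N$, and therefore

$$X_Z(e\cdot v)=2\,e\cdot\partial_eq+2\operatorname{div}q+\nu^{-1}p^2\in\mathcal N.$$

The first two terms are linear in $v$, so $\mu[(\theta\cdot v(x))^2]=0$. This holds for every rational direction $\theta$. By polarization, all entries of $v\otimes v$ belong to $\mathcal N$, for every such $\theta$.

*Step 3: derivatives along a line.* Put $Q_r=(\partial_e^rp)\,e$. Both $Q_r$ and $Z$ are orthogonal to $\theta$, so their derivations annihilate $p$ and all its derivatives in $\mathcal P$. Consequently

$$X_ZQ_r=0,\qquad X_{Q_r}Z=2\,\partial_eQ_r+2(\operatorname{div}Q_r)\,e=4\,Q_{r+1}.$$

Since $Q_0$ and $Z$ are admissible, induction shows that every $Q_r$ is admissible.

Apply $X_{Q_r}$ to $v\otimes v$. The vector $y=\mu[(\partial_e^rp)(x)\,v(x)]$ then satisfies $e\otimes y+y\otimes e=0$, which forces $y=0$. Thus

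$$\mu\big[v(x)\,\partial_e^r(\theta\cdot v)(x)\big]=0\qquad(r\ge0). \tag{13}$$

*Step 4: products at two points.* Fix $x$ and a component $v_a$. The field $\Phi(y)=\mu[v_a(x)\,v(y)]$ belongs to $\mathcal B$. By (13) and Lemma 2,

$$\theta\cdot\Phi(x+se)=0\qquad\text{for all }s\in\mathbb R.$$

The orthonormal pairs $(\theta,e)$ with rational direction $\theta$ are dense among all orthonormal pairs, so this holds for all of them. Hence $\Phi(x+h)$ is parallel to $h$ for every $h\in\mathbb R^d\setminus\{0\}$. Every point of the torus is represented by two linearly independent vectors $h$. Therefore $\Phi=0$, which proves (11).

*Step 5: conclusion.* Let $\mathcal L$ be the closure in $C(\mathcal A)$ of the readouts with sensors in $D$. By the Hahn–Banach and Riesz theorems, what we have proved shows that $\mathcal L$ contains all functions $v_a(x)$ and $v_a(x)v_{a'}(y)$. It also contains the constants.

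So the product of two readouts lies in $\mathcal L$. Taking uniform limits, we see that $\mathcal L$ is an algebra. It separates the points of $\mathcal A$, and the Stone–Weierstrass theorem gives $\mathcal L=C(\mathcal A)$.

The statement about probability measures is equivalent to this by duality. Indeed, every signed measure of total mass zero is a multiple of a difference of probability measures. ∎

### Proof of Theorem 3

Put $w=v-v'$ and $\phi=u-u'$. Then

$$\partial_tw=\nu\Delta w-P\big((v\cdot\nabla)w+(w\cdot\nabla)v'\big)+\sum_{j\ge1}\phi_jf_j. \tag{14}$$

Suppose that $\phi$ is not zero almost everywhere. Let $t_*\le0$ be the smallest time such that $\phi=0$ almost everywhere on $(t_*,0)$.

On this interval, $\|\partial_tw-\nu\Delta w\|_2\le C\|\nabla w\|_2$. Wherever $w\ne0$, the quotient $\chi=\|\nabla w\|_2^2/\|w\|_2^2$ therefore satisfies

$$\chi'\le C^2\chi/(2\nu),\qquad (\log\|w\|_2)'\ge-\nu\chi-C\sqrt\chi.$$

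So a nonzero $w$ cannot reach zero in finite time; this is the classical backward uniqueness argument. Hence $w(t_*)=0$.

Shift time so that $t_*=0$. Tameness gives $\phi(-s)=s^\kappa(c+o(1))$ with $c\ne0$. Since $\phi$ is bounded, $|\phi(-s)|\le Cs^r$ for all $s>0$ and $0\le r\le\kappa$.

Suppose that $w(-s)/s^r$ is bounded in $\mathcal B$ for some $r\le\kappa$, uniformly in $s>0$. Then so is $\partial_tw(-s)/s^r$, by (14). Integrating from $w(0)=0$ shows that $w(-s)/s^{r+1}$ is bounded in $\mathcal B$. Starting from $r=0$, we conclude that

$$w(-s)/s^{\kappa+1}\ \text{ is bounded in }\mathcal B. \tag{15}$$

Let $\alpha=w^\sharp$. Duhamel's formula and Lemma 4 give

$$\alpha=\mathcal D\Big(\sum_{j\ge1}\phi_jf_j^\sharp\Big)-\mathcal DY_1-\mathcal DY_2+O(K^{-\infty}), \tag{16}$$

where

$$Y_1=\big(v\cdot(ik+\nabla)\big)\alpha+(\alpha\cdot\nabla)v',\qquad Y_2=(v^\sharp\cdot\nabla)w+\big(w\cdot(ik+\nabla)\big)v'^\sharp .$$

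Write $O_*(K^r)$ for a family whose value at time $-s$ is $(K^{-2}+s)^{\kappa+1}\,O(K^r)$. The operator $\mathcal D$ maps $O_*(K^r)$ to $O_*(K^{r-2})$, because for fixed $c_0>0$

$$\int_0^\infty\exp(-c_0K^2s')\,(K^{-2}+s+s')^{\kappa+1}\,ds'\le CK^{-2}(K^{-2}+s)^{\kappa+1}.$$

The terms on the right of (16) have the following sizes.

- Since $s^\kappa\le K^2(K^{-2}+s)^{\kappa+1}$ and $f_j^\sharp=O(K^{-1/2})$, the first term is $O_*(K^{-1/2})$.
- By (15), $Y_2=O_*(K)$, so $\mathcal DY_2=O_*(K^{-1})$. The error term is also $O_*(K^{-1})$.
- If $\alpha=O_*(K^r)$, then $\mathcal DY_1=O_*(K^{r-1})$.

Initially $\alpha=O(1)=O_*(K^{2\kappa+2})$. Finitely many applications of (16) give $\alpha=O_*(K^{-1/2})$, and one more gives

$$\alpha=\mathcal D\Big(\sum_{j\ge1}\phi_jf_j^\sharp\Big)+O_*(K^{-1}).$$

Take the coefficient $l=0$ at time $0$, where $\alpha$ vanishes. We obtain

$$K^{-1/2}\sum_{j\ge1}z_j(k)\int_0^\infty\exp(-\nu K^2s)\,\phi_j(-s)\,ds=O(K^{-2\kappa-3}).$$

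The integral equals $\kappa!\,(\nu K^2)^{-\kappa-1}(c_j+o(1))$. Multiplying by $K^{2\kappa+5/2}$ shows that $\sum_{j\ge1}c_jz_j(k)\to0$ as $|k|\to\infty$. This contradicts (R1). ∎
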